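# How close to a martingale must the errors be? A sharp threshold for the excess of average squared error of data-driven bandwidths

Claude

*Autonomous unpublished manuscript*

*Un seuil exact d'approximation par martingale pour l'excès d'erreur quadratique des fenêtres adaptatives*

**ABSTRACT.** In kernel estimation of a smooth trend with martingale difference errors, Benhenni, Girard and Louhichi obtained a scaled chi-square limit, at rate $1/n$, for the excess of average squared error of the Mallows and generalized cross validation (GCV) bandwidths. We determine how far the martingale assumption can be relaxed in terms of $\Delta_t=\|\mathbb E(\epsilon_1+\dots+\epsilon_t\mid\epsilon_i,\ i\le0)\|_2$. We consider smooth kernels, such as the biweight, and stationary ergodic errors with positive long-run variance, uncorrelated in the case of GCV. Under a fourth-order covariance condition, the limit holds when $\Delta_t=o(t^{3/8})$. It can fail when $\Delta_t=O(t^{3/8})$, even if all mixed moments up to order seven are those of Gaussian white noise. Just above this threshold, a single error sequence yields a whole family of chi-square mixtures as subsequential limits. Without the covariance condition, we construct uncorrelated errors satisfying the Maxwell–Woodroofe condition for which every selector has, in a local minimax sense, an excess of order at least $n^{-4/5}(\log n)^{-3}$.

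2010 Mathematics Subject Classification: 62G08. 62G20. 60G10. 60F05.

KEYWORDS. Nonparametric trend estimation, Excess of average squared error, Mallows criterion, Generalized cross validation, Martingale approximation, Counterexamples, Lower bounds.

## 1. Introduction

A bandwidth selector can be judged by its ASE-excess, the amount by which its average squared error (ASE) exceeds the smallest ASE attainable on the same data. For independent errors, Härdle, Hall and Marron (1988) showed that $n$ times the excess of the classical selectors converges to a scaled chi-square law. Building on Benhenni, Girard and Louhichi (2021), the same three authors extended this result to martingale difference errors in the paper cited below as BGL. They apply it to stochastic volatility (SV) models and deduce prediction intervals for the excess.

BGL motivate the martingale setting partly as a route to general stationary errors, in the manner of Peligrad, Utev and Wu (2007). That method measures the distance to a martingale by the size $\Delta_t$ of the predictable part of a sum of $t$ errors. For partial sums, the condition $\sum_tt^{-3/2}\Delta_t<\infty$ of Maxwell and Woodroofe (2000) suffices, so every power $\Delta_t=O(t^\gamma)$ with $\gamma<1/2$ is allowed.

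We show that for the ASE-excess this route stops at $\gamma=3/8$. For ergodic errors and smooth kernels, under a weakened form of the covariance condition of BGL, the chi-square limit holds if $\Delta_t=o(t^{3/8})$. It can fail if $\Delta_t=O(t^{3/8})$, for errors that satisfy every assumption of BGL except the martingale property. If the covariance condition is also dropped, then for each $\gamma\in(3/8,1/2)$ there are uncorrelated errors for which no selector attains the rate $1/n$ locally uniformly in the trend.

The excess is governed by a quadratic form that resembles a spectral density estimate. Normal limits for such forms are proved by Wu and Shao (2007) and Liu and Wu (2010) for functions of independent variables. The latter need only summable physical dependence coefficients in $\mathbb L^4$. Our example shows that the Maxwell–Woodroofe condition cannot play the same role. For modified cross validation with linear-process errors, see Chu and Marron (1991).

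Superposing layers on separated time scales, and shifting blocks at random, are familiar devices in counterexamples to the central limit theorem; see Herrndorf (1983) and Bradley and Pruss (2009). In our examples the partial sums do satisfy that theorem. The lower bound for all selectors uses two-point reasoning, in the spirit of Hall and Marron (1987), and the well-known confounding of trend and dependent noise (Opsomer, Wang and Yang (2001)). Here the confounding occurs although the errors are uncorrelated and their law is known.

Section 2 gives the model and reduces the excess to a quadratic form. Section 3 states the positive result (Theorem 3.1), the counterexample (Theorem 3.2) and the lower bound (Theorem 3.3). Section 4 contains the proofs.

## 2. Model, selection criteria and useful tools

We observe
$$Y_i=r(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 1\le i\le n,$$
where $r\in\mathcal C^2([0,1])$ and $(\epsilon_i)_{i\in\mathbb Z}$ is centered, strictly stationary and ergodic. Let $\sigma^2=\mathbb E\epsilon_0^2$ and let $\Gamma$ be the covariance matrix of $(\epsilon_1,\dots,\epsilon_n)$. We assume that $\tau^2=\sum_{s\in\mathbb Z}\mathrm{Cov}(\epsilon_0,\epsilon_s)\in(0,\infty)$.

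The weight $u\ge0$ is of class $\mathcal C^1$, with compact support in $(0,1)$. The kernel $K$ is even, has integral one and vanishes outside $[-1,1]$. It is of class $\mathcal C^3$ on $[-1,1]$, with $K(1)=K'(1)=0$. The biweight kernel is an example. Put $w(t)=K(t)+tK'(t)$, $\mu=\int t^2K(t)dt$ and
$$A=\mu^2\int ur''^2,\qquad B=\int u\int K^2,\qquad c=(\tau^2B/A)^{1/5},$$
where $A>0$ is assumed. Bandwidths range over $H_n=[an^{-1/5},bn^{-1/5}]$, with $0<a<c<b$. These assumptions are in force throughout.

Let $L_{ij}=(nh)^{-1}K((x_i-x_j)/h)$ and $U=\mathrm{diag}(u(x_i))$. We identify a function with its vector of values on the design. The ASE and the two criteria are
$$T_n(h)=n^{-1}\|U^{1/2}(LY-r)\|^2,$$
$$\mathrm{CL}(h)=n^{-1}\mathrm{RSS}+2n^{-1}tr(U\Gamma L),\qquad G(h)=n^{-1}\mathrm{RSS}\times\Xi\big(tr(UL)/tr(U)\big).$$
Here $\mathrm{RSS}=\|U^{1/2}(I-L)Y\|^2$, and $\Xi(t)=1+2t+O(t^2)$ has a bounded second derivative near $0$. Let $\hat h_M$ and $\hat h_G$ minimize $\mathrm{CL}$ and $G$ over $H_n$. A selector is a measurable function $\tilde h$ of $Y$ with values in $H_n$. Its excess is
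$$\mathcal E_n(\tilde h)=T_n(\tilde h)-\min_{h\in H_n}T_n(h).$$
The limit found in BGL is $C\chi_1^2$, where $C=C_1+C_2$ and
$$C_1=\frac{2\tau^2\mu^2}{5A}\int u^2r''^2,\qquad C_2=\frac{4\tau^2}{5B}\int u^2\int w^2 .$$
Both constants are positive.

**Condition (B′).** $\mathbb E\epsilon_0^4<\infty$, and there is a decreasing function $\Phi(s)=o(s^{-2})$ such that
$$|\mathrm{Cov}(\epsilon_{i_1}\cdots\epsilon_{i_p},\epsilon_{i_{p+1}}\cdots\epsilon_{i_q})|\le\Phi(i_{p+1}-i_p)\tag{1}$$
whenever $q\le4$, $i_1\le\dots\le i_p<i_{p+1}\le\dots\le i_q$, and $i_{p+1}-i_p$ is the largest gap between consecutive indices.

Conditions of this type are due to Doukhan and Louhichi (1999). Condition (B) of BGL requires (1) for $q\le6$, with $\sum_s s^4\Phi(s)<\infty$.

Let $\mathcal F_i=\sigma(\epsilon_j,j\le i)$, $S_t=\epsilon_1+\dots+\epsilon_t$ and
$$\Delta_t=\|\mathbb E(S_t|\mathcal F_0)\|_2 .$$
Martingale differences have $\Delta_t=0$. Maxwell and Woodroofe (2000) proved that if
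$$\sum_{t\ge1}t^{-3/2}\Delta_t<\infty,\tag{2}$$
then there are stationary ergodic square integrable $(\mathcal F_i)$-martingale differences $d_i$ such that
$$\|S_t-(d_1+\dots+d_t)\|_2=o(\sqrt t).\tag{3}$$

From now on,
$$k=n^{1/5},\qquad m=n^{4/5}.$$
With $\kappa=(2/(5A))^{1/2}$, define
$$v_i=\frac{\kappa\mu}{\sqrt n}u(x_i)r''(x_i),\qquad M_{ij}=-\frac{\kappa}{c^3m\sqrt k}\,\frac{u(x_i)+u(x_j)}2\,w\Big(\frac{i-j}{cm}\Big),$$
$$W_n=v^\top\epsilon+\epsilon^\top M\epsilon-\mathbb E(\epsilon^\top M\epsilon).$$
Writing $\|\cdot\|_F$ for the Frobenius norm, Riemann sums give
$$\tau^2\|v\|^2\to C_1,\qquad 2\tau^4\|M\|_F^2\to C_2.\tag{4}$$

**Proposition 2.1.** *Under Condition (B′), $W_n$ is bounded in $\mathbb L^2$ and*
$$n\mathcal E_n(\hat h_M)=W_n^2+o_P(1).$$
*If the errors are uncorrelated, the same holds for $\hat h_G$. Both statements remain true if the trend depends on $n$ and converges to $r$ in $\mathcal C^2$.*

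## 3. Main results

### 3.1. The chi-square limit below the threshold

**Theorem 3.1.** *Suppose that Condition (B′) holds and that $\Delta_t=o(t^{3/8})$. Then $n\mathcal E_n(\hat h_M)$ converges in distribution to $C\chi_1^2$. If the errors are uncorrelated, so does $n\mathcal E_n(\hat h_G)$.*

**Remark.** Compared with BGL, we assume ergodicity and a little more regularity of $K$. We do not assume the martingale property, and we need four moments instead of more than sixteen.

The exponent has a simple origin. The sample contains about $k$ smoothing windows of length $m$. Predictability can change the normalized squared sum in each window by $\Delta_m/\sqrt m$. The total change $k\Delta_m/\sqrt m$ matches the natural fluctuation $\sqrt k$ when $\Delta_m=m^{3/8}$.

### 3.2. Failure at the threshold

Say that $(\epsilon_i)$ *imitates Gaussian white noise* if it is strictly stationary and ergodic, has finite moments of all orders, and satisfies
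$$\mathbb E(\epsilon_{i_1}\cdots\epsilon_{i_q})=\mathbb E(Z_{i_1}\cdots Z_{i_q})\quad\text{for all }q\le7\text{ and all }i_1,\dots,i_q,\tag{5}$$
where the $Z_i$ are i.i.d. standard normal. Such a sequence is uncorrelated, with $\sigma=\tau=1$. All the covariances in Condition (B) of BGL are zero.

Let $\mathcal L$ be the set of laws of
$$(C_1+C_2V)\chi_1^2,\qquad V\ge0\text{ independent of }\chi_1^2,\quad\mathbb EV\le1 .$$
The limit of BGL corresponds to $V=1$.

**Theorem 3.2.** *Let $\hat h$ be $\hat h_M$ or $\hat h_G$.*

*(i) Fix $K,u,r$, a law in $\mathcal L$ and $\eta>0$. There is a sequence imitating Gaussian white noise, with $\Delta_t=O(t^{3/8})$, such that for infinitely many $n$ the law of $n\mathcal E_n(\hat h)$ is within Kolmogorov distance $\eta$ of the given law.*

*(ii) Let $b_t\to\infty$. There is a sequence imitating Gaussian white noise, with $\Delta_t=O(b_tt^{3/8})$, such that for all $K,u,r$, every law in $\mathcal L$ is a subsequential limit of the laws of $n\mathcal E_n(\hat h)$.*

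Taking $V=0$ and $\eta$ small in (i) shows that $o(t^{3/8})$ cannot be replaced by $O(t^{3/8})$ in Theorem 3.1.

**Corollary 3.1.** *Let $\hat h$ be $\hat h_M$ or $\hat h_G$. For uncorrelated errors satisfying Condition (B′) and every $x>0$,*
$$\limsup_{n}\mathbb P(n\mathcal E_n(\hat h)>x)\le C/x .$$
*For the errors of Theorem 3.2(ii), this upper limit is at least $0.31\,C_2/x$ for every $x\ge C_2$.*

Thus, for small $\alpha$, an asymptotic prediction bound of level $1-\alpha$ valid for all such errors must be of order $1/(n\alpha)$. The chi-square quantile is only of order $\log(1/\alpha)/n$.

### 3.3. A lower bound for all selectors

The next errors are built from a Gaussian sequence and moving averages of SV sequences. We write $\mathbb P_f$ when the trend is $f$, and the excess is then computed with respect to $f$.

**Theorem 3.3.** *Let $3/8<\gamma<1/2$ and $\rho_n=n^{-8(1-\gamma)/5}$. There is a centered, strictly stationary, ergodic and uncorrelated sequence, with unit variance, finite moments of all orders and $\Delta_t=O(t^\gamma)$, having the following property. For all $K,u,r$ there are $c_0>0$ and $\eta_n\to0$ such that*
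$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{\|f-r\|_{\mathcal C^2}\le\eta_n}\mathbb P_f\big(\mathcal E_n(\tilde h)\ge c_0\rho_n\big)\ge\frac14 .$$
*The same holds with $\rho_n=n^{-4/5}(\log n)^{-3}$ if the bound $\Delta_t=O(t^\gamma)$ is replaced by (2).*

The selector may depend on $r$ and on the law of the errors. The second rate is within a logarithmic factor of the order $n^{-4/5}$ of the ASE itself. By contrast, under Condition (B′), Proposition 2.1 gives an excess $O_P(1/n)$ uniformly over the same neighborhoods.

## 4. Proofs

The symbol $cst$ stands for positive constants that do not depend on $n$. Write $h=\lambda/k$ with $\lambda\in[a,b]$. For quantities depending on the bandwidth, derivatives are taken in $\lambda$. Thus
$$L_{ij}=\frac1{\lambda m}K\Big(\frac{i-j}{\lambda m}\Big),\qquad L'_{ij}=-\frac1{\lambda^2m}w\Big(\frac{i-j}{\lambda m}\Big).$$
The matrix $L'$ is Lipschitz in $\lambda$, and $L''$ exists outside a finite set, which we ignore.

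Call a matrix *banded* if its entries are bounded by $cst/m$ and vanish for $|i-j|>cst\,m$. Its squared Frobenius norm is then $O(k)$. The matrices $UL$ and $LUL$, and their first two derivatives, are banded.

We use the following consequence of the Cauchy–Schwarz inequality.

**(S)** If $\xi$ is an absolutely continuous process on $[a,b]$ with $\mathbb E\xi(\lambda)^2+\mathbb E\xi'(\lambda)^2\le cst$, then its supremum norm and its Hölder constant of order $1/2$ are bounded in $\mathbb L^2$.

### 4.1. Proof of Proposition 2.1

**Lemma 4.1.** *Under Condition (B′), $t^{-2}\mathbb ES_t^4\to3\tau^4$. Moreover, uniformly over symmetric banded matrices $Q$,*
$$\mathrm{Var}(\epsilon^\top Q\epsilon)=2\,tr((Q\Gamma)^2)+o(k)\le cst\,\|Q\|_F^2+o(k).$$

*Proof.* Take four indices with largest gap $s\ge1$. Their cumulant equals the covariance in (1) minus products of two covariances, each containing a covariance across the gap. It is therefore bounded by $cst\,\Phi(s)$. This also holds for $s=0$, with a suitable value of $\Phi(0)$.

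At most $cst\,n\min(1+s,m)^2$ quadruples with largest gap $s$ have $Q_{ij}Q_{i'j'}\neq0$. So the cumulants contribute at most
$$cst\,\frac n{m^2}\sum_{s\ge0}\min(1+s,m)^2\Phi(s)=o(n/m)=o(k)$$
to the variance. The remaining part is $2\,tr((Q\Gamma)^2)$, and $\Gamma$ has bounded operator norm.

Likewise, the fourth cumulant of $S_t$ is bounded by $cst\,t\sum_{s\le t}(1+s)^2\Phi(s)=o(t^2)$. □

Since $\sqrt kM$ is banded, $W_n$ is bounded in $\mathbb L^2$.

**Control of the mean.** Let $\beta=Lr-r$. For $j=0,1,2$, uniformly in $\lambda$ and in $x_i\in\mathrm{supp}\,u$,
$$\beta_i^{(j)}=k^{-2}\big\{\tfrac12\mu r''(x_i)(\lambda^2)^{(j)}+o(1)\big\}.\tag{6}$$
Indeed, $(Lr)_i^{(j)}$ is a Riemann sum of a function of bounded variation. It differs by $O(1/m)$ from the $j$th derivative of $\int K(t)r(x_i-\lambda t/k)dt$, and Taylor's formula gives (6). The trend enters the proof only through (6), which also holds for trends converging to $r$ in $\mathcal C^2$.

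Riemann sums at each fixed lag, and dominated convergence over the lags, give
$$(L\Gamma L)^{(j)}_{ii}=m^{-1}\Big\{\tau^2(1/\lambda)^{(j)}\int K^2+o(1)\Big\}.$$
Put $\bar T(\lambda)=n\mathbb ET_n(\lambda/k)$ and $D(\lambda)=A\lambda^4/4+\tau^2B/\lambda$. It follows that
$$\bar T^{(j)}/k\to D^{(j)}\quad\text{uniformly},\qquad j=0,1,2.\tag{7}$$
The function $D$ is strictly convex, with $D'(c)=0$ and $D''(c)=5Ac^2$.

**Control of the fluctuations.** We have
$$nT_n=\beta^\top U\beta+2\beta^\top UL\epsilon+\epsilon^\top LUL\epsilon,$$
$$n\mathrm{CL}=nT_n+\epsilon^\top U\epsilon-2\beta^\top U\epsilon-2\{\epsilon^\top UL\epsilon-\mathbb E(\epsilon^\top UL\epsilon)\}.$$
Define $\xi_1$ and $\xi_2$ by
$$nT_n'=\bar T'+\sqrt k\,\xi_1,\qquad n\mathrm{CL}'=nT_n'+\sqrt k\,\xi_2 .$$
By (6), the coefficient vectors of the linear terms, and their first two derivatives, have squared norm $O(k)$. Together with Lemma 4.1, this shows that (S) applies to $\xi_1$ and $\xi_2$. Also, by (6),
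$$\xi_2(c)=-\sqrt{2D''(c)}\,W_n+o_P(1).\tag{8}$$

Let $\lambda_0,\lambda_T,\lambda_M$ minimize $\bar T$, $T_n$ and $\mathrm{CL}$. By (7) and (S), they converge to $c$ in probability. With probability tending to one they are therefore zeros of the corresponding derivatives. Using (7) and (S) again,
$$\sqrt k(\lambda_T-\lambda_0)=-\frac{\xi_1(c)}{D''(c)}+o_P(1),\qquad\sqrt k(\lambda_M-\lambda_0)=-\frac{\xi_1(c)+\xi_2(c)}{D''(c)}+o_P(1).$$
Uniformly between $\lambda_T$ and $\lambda_M$, we have $nT_n'=kD''(c)(\lambda-\lambda_T)+o_P(\sqrt k)$. Integration gives
$$n\mathcal E_n(\hat h_M)=\frac{\xi_2(c)^2}{2D''(c)}+o_P(1),$$
and (8) proves the claim for $\hat h_M$.

**The GCV criterion.** Suppose that $\Gamma=\sigma^2I$, and let $z=K(0)/(\lambda m)$. Then
$$n(G-\mathrm{CL})'=(\Xi(z)-1)\mathrm{RSS}'+z'\{\Xi'(z)\mathrm{RSS}-2\sigma^2tr(U)\}.$$
The preceding bounds give $\mathrm{RSS}'=O_P(k)$ and $\mathrm{RSS}=\epsilon^\top U\epsilon+O_P(k)$, uniformly in $\lambda$. By (1), $\epsilon^\top U\epsilon=\sigma^2tr(U)+O_P(\sqrt n)$. Since $\Xi'(z)=2+O(1/m)$, the last display is $o_P(1)$ uniformly. The same argument therefore applies to $\hat h_G$. □

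### 4.2. Proof of Theorem 3.1

By Proposition 2.1, it suffices to prove that $W_n\Rightarrow\mathcal N(0,C)$.

**Passage to blocks.** Fix an integer $J$, and cut time into blocks $((p-1)\ell,p\ell]$ of length $\ell=\lfloor m/J\rfloor$. For $i$ in block $p$ and $j$ in block $q$, put
$$\bar v_i=v_{p\ell},\qquad\bar M_{ij}=M_{p\ell,q\ell}\,\mathbb I_{p\ne q}.$$
The last, incomplete block plays no role, since $u$ vanishes near $1$. Define $\bar W_n$ from $\bar v,\bar M$ as $W_n$ is defined from $v,M$.

We have $\|v-\bar v\|\to0$. Since $u$ and $w$ are Lipschitz, $\|M-\bar M\|_F^2\le cst/J$. Lemma 4.1 gives
$$\limsup_n\mathbb E(W_n-\bar W_n)^2\le cst/J.\tag{9}$$

Let $X_p$ be the sum of the errors in block $p$, divided by $\sqrt\ell$. Then
$$\bar W_n=\sum_p\alpha_pX_p+\sum_{q<p}\alpha_{pq}\{X_pX_q-\mathbb E(X_pX_q)\},$$
with $\sum\alpha_p^2=\|\bar v\|^2$ and $\sum\alpha_{pq}^2=2\|\bar M\|_F^2$. For fixed $J$, there are $O(k)$ blocks, all coefficients are $O(k^{-1/2})$, and $\alpha_{pq}=0$ unless $p-q=O(1)$.

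**Passage to a martingale.** Let $\tilde X_p=X_p-\mathbb E(X_p|\mathcal F_{(p-1)\ell})$. By assumption,
$$\|X_p-\tilde X_p\|_2=\Delta_\ell/\sqrt\ell=o(m^{-1/8})=o(k^{-1/2}).$$
Replacing $X$ by $\tilde X$ throughout $\bar W_n$, including in the expectations, changes it by $O(k)\,O(k^{-1/2})\,o(k^{-1/2})=o(1)$ in $\mathbb L^1$. The result is the martingale
$$\sum_p\tilde X_pG_p,\qquad G_p=\alpha_p+\sum_{q<p}\alpha_{pq}\tilde X_q .$$

**The martingale limit.** Condition (2) holds, so (3) does, with $\mathbb Ed_1^2=\tau^2$. Hence $X_1\Rightarrow\mathcal N(0,\tau^2)$. By Lemma 4.1 the fourth moments converge, so the variables $X_p^4$ are uniformly integrable. The same is then true of $\tilde X_p^4$ and of $k\tilde X_p^2G_p^2$. This gives the Lindeberg condition.

Let $s_p^2=\mathbb E(\tilde X_p^2|\mathcal F_{(p-1)\ell})$. By (3), $s_1^2$ differs by $o(1)$ in $\mathbb L^1$ from $\mathbb E(\ell^{-1}\sum_{i\le\ell}d_i^2|\mathcal F_0)$. The ergodic theorem gives $s_1^2\to\tau^2$ in $\mathbb L^1$. Uniform integrability extends this to $\mathbb L^2$. Consequently,
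$$\sum_ps_p^2G_p^2=\tau^2\sum_pG_p^2+o_P(1).$$

Expand $\sum_pG_p^2$. The terms in $\tilde X_q$, in $\tilde X_q\tilde X_{q'}$ with $q\neq q'$, and in $\tilde X_q^2-s_q^2$ form martingales of variance $O(1/k)$. The conditional variance is therefore
$$\tau^2\|\bar v\|^2+2\tau^4\|\bar M\|_F^2+o_P(1).$$
By (4), its deterministic part is $C+O(J^{-1/2})+o(1)$. Apply the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) along subsequences on which this part converges. Letting $J\to\infty$ and using (9) completes the proof. □

### 4.3. Proof of Theorem 3.2

We split Gaussian white noise into orthogonal components localized in time and frequency. Each component keeps its direction. Its squared length keeps its mean, but receives a random variance shared with neighboring components.

**Parameters.** At stage $l\ge1$ we are given a power of two $J_l$ and a positive random variable $V_l$ with finitely many values and $\mathbb EV_l=1$. Set $n_0=N_0=1$. Choose inductively powers of two
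$$k_l\ge k_*2^lJ_l^3\,n_{l-1}\max V_l,\tag{10}$$
where $k_*$ is a large absolute constant, and put
$$n_l=k_l^5,\qquad m_l=k_l^4,\qquad N_l=n_l/J_l,\qquad d_l=2k_l/J_l^2 .$$
We omit the subscript $l$ when the stage is clear. Constants below do not depend on these parameters.

**Blocks and projections.** Take residues uniformly distributed modulo $N_l$, consistent under reduction modulo $N_{l-1}$. They define nested partitions of $\mathbb Z$ into *$l$-blocks* of length $N_l$. We call this system the grid.

On an $l$-block $I=\{s,\dots,s+N_l-1\}$, define
$$e_\nu(j)=N_l^{-1/2}\exp\Big(2\pi\mathrm i\,\nu\frac{N_{l-1}}{N_l}\Big\lfloor\frac{j-s}{N_{l-1}}\Big\rfloor\Big),\qquad0<|\nu|\le2k,$$
with $e_\nu=0$ outside $I$. These vectors are orthonormal, sum to zero, and are constant on $(l-1)$-blocks.

For $1\le p\le J^2$, let $P=P_{I,p}$ be the orthogonal projection onto the span of the $e_\nu$ with $pd/2<|\nu|\le(p+1)d/2$. It is real and has rank $d$, and $P_{jj}=d/N$ for $j\in I$. All these projections, at all stages, have mutually orthogonal ranges. Let $\Pi_l$ be the sum of those of stage $l$.

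**Radii.** Let $f_0$ be the density proportional to $(9-y^2)_+^3$. It has variance one. Let $f_*$ be smooth, odd and supported in $[-1,1]$, with $\int yf_*=0$ and $\int y^3f_*=1$. For $k_*$ large,
$$f_l=f_0+\frac{\sqrt{8/d_l}}{\mathbb EV_l^{3/2}}\,f_*$$
is a density of class $\mathcal C^2$. Its Fisher information is bounded uniformly in $l$, because $f_l'^2\le2\|f_l''\|_\infty f_l$.

Attach an independent copy of $V_l$ to each $(l+1)$-block. For $P$ of stage $l$, let $V_P$ be the copy attached to the $(l+1)$-block containing its support. Draw independent variables $\zeta_P$ with density $f_l$, and define $R_P>0$ by
$$R_P^2=d+\sqrt{2dV_P}\,\zeta_P .$$
By (10), $d/2\le R_P^2\le2d$. Moreover,
$$\mathbb E(R_P^2|V_P)=d,\qquad\mathbb E(R_P^2-d)^2=2d,\qquad\mathbb E(R_P^2-d)^3=8d.\tag{11}$$
These are the corresponding moments of $\chi^2_d$.

**The errors.** Let $Z$ be standard Gaussian white noise, independent of everything above. Put $\omega_P=PZ/\|PZ\|$ and
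$$\epsilon=Z+\sum_P(R_P-\|PZ\|)\,\omega_P .$$
Given the grid, the $\omega_P$ are independent and uniform on their unit spheres. They are independent of the lengths $\|PZ\|$ and of the radii.

At a given site, stage $l$ contributes $J^2$ terms. Their total $\mathbb L^q$ norm is at most $cst_q\,J^2(d\max V_l/N)^{1/2}\le cst_q\,2^{-l}$. So the series converges in every $\mathbb L^q$, and
$$P\epsilon=R_P\omega_P.\tag{12}$$

Let $\epsilon^{[l]}$ be obtained by keeping only the first $l$ stages. The pair $(\epsilon,\epsilon^{[l]})$ is strictly stationary. The sequence $\epsilon^{[l]}$ is a uniformly shifted concatenation of i.i.d. blocks of length $N_{l+1}$, so it is ergodic. For a bounded Lipschitz function $\phi$ of finitely many coordinates, the time averages along $\epsilon$ and $\epsilon^{[l]}$ differ in $\mathbb L^1$ by at most $\mathbb E|\phi(\epsilon)-\phi(\epsilon^{[l]})|$. This tends to zero as $l\to\infty$. Hence $\epsilon$ is ergodic.

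**Control of the moments.** Condition on the grid. On a finite union of $l$-blocks,
$$\epsilon^{[l]}=Z^\perp+\sum_PR_P\omega_P,\qquad Z=Z^\perp+\sum_P\|PZ\|\omega_P,$$
where the sums are finite and $Z^\perp$ is an independent Gaussian component.

Expand a product of at most seven coordinates. By symmetry, a term has mean zero unless each $P$ occurs an even number $q_P$ of times. In that case at most one $q_P$ exceeds two. Conditioning on the variables $V_P$ and using (11), we get
$$\mathbb E\prod_PR_P^{q_P}=\prod_P\mathbb E\|PZ\|^{q_P}.$$
Letting $l\to\infty$ proves (5), even conditionally on the grid.

**Control of $\Delta_t$.** Condition on the grid and on the variables $V_P$. On the range of $P$, the vector $R_P\omega_P$ has a compactly supported $\mathcal C^1$ density proportional to
$$\|y\|^{2-d}f_l\Big(\frac{\|y\|^2-d}{\sqrt{2dV_P}}\Big).$$
Its logarithmic gradient at $y=R_P\omega_P$ is $-y+\theta_P\omega_P$, where
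$$\theta_P=R_P\sqrt{\frac2{dV_P}}\,\frac{f_l'}{f_l}(\zeta_P)+\frac{R_P^2-d+2}{R_P}.$$
After averaging over $V_P$, we have $\mathbb E\theta_P^2\le cst\,\mathbb EV_l^{-1}$.

Let $\mathbf 1_t$ be the indicator vector of $\{1,\dots,t\}$. Let $\phi$ be a smooth bounded function of finitely many coordinates with nonpositive indices. Its derivative in the direction $\mathbf 1_t$ is zero. Integration by parts in that direction, on a finite union of $l$-blocks, gives
$$\mathbb E\big[\phi(\epsilon^{[l]})\,\mathbf 1_t^\top\epsilon^{[l]}\big]=\mathbb E\Big[\phi(\epsilon^{[l]})\sum_{P\text{ of stage}\le l}\theta_P\,\mathbf 1_t^\top\omega_P\Big].$$
Given the grid, the terms of the last sum are orthogonal, and $\mathbf 1_t^\top\omega_P$ has variance $\|P\mathbf 1_t\|^2/\mathrm{rank}(P)$. Apply the Cauchy–Schwarz inequality, let $l\to\infty$, and take the supremum over $\phi$. This yields
$$\Delta_t^2\le cst\sum_l\frac{\mathbb EV_l^{-1}}{d_l}\,\mathbb E\|\Pi_l\mathbf 1_t\|^2 .$$

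Only the $l$-blocks partly covered by $\{1,\dots,t\}$ contribute to $\Pi_l\mathbf 1_t$, and there are at most two. Summing a geometric series gives $|\mathbf 1_t^\top e_\nu|\le cst\,N^{-1/2}\min(t,N/|\nu|)$. Summation over $d/2<|\nu|\le2k$ then gives
$$\|\Pi_l\mathbf 1_t\|^2\le cst\,J_l\min(t^2/m_l,\,m_l).$$
With $\Lambda_l=J_l^3\,\mathbb EV_l^{-1}$, we conclude that
$$\Delta_t^2\le cst\;t^{3/4}\sum_l\Lambda_l\min\big\{(t/m_l)^{5/4},(m_l/t)^{3/4}\big\}.\tag{13}$$

**The law of $W_n$ for $n=n_l$.** Extend $u$, $v$ and $M$ by zero. Below, $o(1)$ refers to $l\to\infty$, and $\varepsilon(J)$ denotes quantities tending to zero as $J\to\infty$. Both are uniform in the grid.

For the linear part, (11) gives $\mathbb E(R_P-\|PZ\|)^2\le8$. Hence
$$\mathbb E\{v^\top(\epsilon-Z)\}^2\le8\sum_jd_j^{-1}\mathbb E\|\Pi_jv\|^2\to0.\tag{14}$$
Indeed, $\sum_jd_j^{-1}<\infty$ and $\|v\|$ is bounded. For fixed $j$, $\|\Pi_jv\|\to0$, because $ur''$ is uniformly continuous and $\Pi_j$ annihilates vectors that are constant on $j$-blocks.

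For the quadratic part, put $\alpha_P=tr(PM)/d$ for $P$ of stage $l$, and $\tilde M=\sum_P\alpha_PP$. Only the at most $J+1$ blocks meeting $\{1,\dots,n\}$ contribute. Let $\hat w(z)=\int w(t)\cos(2\pi zt)dt$, and let $\bar u_I$ be the average of $u(j/n)$ over $j\in I$. We claim that
$$e_\nu^*Me_\nu=-\kappa c^{-2}k^{-1/2}\big\{\bar u_I\,\hat w(c\nu J/k)+O(J/k)\big\}.$$
To see this, remove the integer part in $e_\nu$. This changes $e_\nu$ by $O(JN_{l-1}/m)=O(J/k)$ in norm, while $M$ has operator norm $O(k^{-1/2})$. The rows within $cm$ of the ends of $I$ form a proportion $O(J/k)$ of the block. In the other rows, the inner sum is a Riemann sum for $\hat w(c\nu J/k)$, with error $O(J/m)$.

Let $\bar w_p$ be the average of $\hat w$ over $[cp/J,c(p+1)/J]$. Averaging the claim over $\nu$ gives $\alpha_P=-\kappa c^{-2}k^{-1/2}\{\bar u_I\bar w_p+O(J/k)\}$. Thus $\sqrt{2d}\,|\alpha_P|\le cst/J$, and
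$$2d\sum_P\alpha_P^2=\frac{2\kappa^2}{c^5}\Big(\frac1J\sum_I\bar u_I^2\Big)\Big(\frac{2c}J\sum_{p=1}^{J^2}\bar w_p^2\Big)+O(J^2/k)=C_2+\varepsilon(J)+o(1).\tag{15}$$
The last step uses Plancherel's identity and (10).

The matrix $\tilde M$ is the orthogonal projection of $M$, in the Frobenius inner product, onto the span of the $P$ of stage $l$. By (4) and (15), $\|M-\tilde M\|_F^2=\varepsilon(J)+o(1)$. Given the grid, (5) shows that $\epsilon^\top(M-\tilde M)\epsilon$ has mean $tr(M-\tilde M)$ and variance $2\|M-\tilde M\|_F^2$. Using (12) and (14), we obtain
$$W_n=v^\top Z+\sum_P\sqrt{V_P}\,\sqrt{2d}\,\alpha_P\zeta_P+\mathcal R_n,\qquad\mathbb E\mathcal R_n^2=\varepsilon(J)+o(1).$$

With probability at least $1-n_l/N_{l+1}\to1$, the sample lies in a single $(l+1)$-block. All the $V_P$ in this sum are then the same copy of $V_l$. Given the grid, (15) and the Berry–Esseen inequality show that $\sum_P\sqrt{2d}\,\alpha_P\zeta_P$ is within Kolmogorov distance $\varepsilon(J)+o(1)$ of $\mathcal N(0,C_2)$. The variable $v^\top Z$ is independent of the rest and normal, with variance tending to $C_1$.

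The normal mixtures with variance $C_1+C_2V_l$ have uniformly bounded densities. Proposition 2.1 therefore gives
$$\sup_x\big|\mathbb P(n_l\mathcal E_{n_l}(\hat h)\le x)-\mathbb P((C_1+C_2V_l)\chi_1^2\le x)\big|\le\varepsilon(J_l)+o(1).\tag{16}$$

**Choice of the parameters.** The laws allowed for $V_l$ are weakly dense among the laws on $[0,\infty)$ with mean at most one. Indeed, a missing part of the mean can be supplied by a distant atom of small mass.

For (i), take all $V_l$ with one law close enough to the target, and all $J_l$ equal to one large $J$. Then $\Lambda_l$ is constant and $m_l$ grows at least geometrically. So (13) gives $\Delta_t=O(t^{3/8})$, and (16) gives the approximation.

For (ii), take $J_l=2^l$, and let the laws of $V_l$ visit each member of a countable dense family infinitely often. By (16), every law in $\mathcal L$ is a subsequential limit. We may assume that $b_t$ is nondecreasing and at least one. Choose $k_l$ so large that, in addition to (10),
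$$\Lambda_l\le2^{-l}\min\big(b_{\sqrt{m_l}},\,m_l^{5/8}\big).$$
Considering separately $t\ge\sqrt{m_l}$ and $t<\sqrt{m_l}$, the $l$th term of the sum in (13) is at most $2^{-l}b_t$. This gives the bound on $\Delta_t$. □

### 4.4. Proof of Corollary 3.1

A third moment whose indices have largest gap $s$ is bounded by $\Phi(s)$, and there are $O(n(1+s))$ such triples. Hence
$$|\mathrm{Cov}(v^\top\epsilon,\epsilon^\top M\epsilon)|\le cst\,\frac{\sqrt n\,\log n}{m\sqrt k}\to0 .$$
Lemma 4.1 and (4) give $\mathbb EW_n^2\to C$. The upper bound follows from Proposition 2.1 and Markov's inequality.

For the lower bound, let $V=x/C_2$ with probability $C_2/x$, and $V=0$ otherwise. The corresponding law in $\mathcal L$ gives $(x,\infty)$ a mass of at least $(C_2/x)\,\mathbb P(\chi_1^2>1)>0.31\,C_2/x$. □

### 4.5. Proof of Theorem 3.3

**The errors.** In this proof $N_l=2^l$. Put $\delta_l=N_l^{\gamma-1/2}$ for the first statement and $\delta_l=l^{-3/2}$ for the second. We use $l\ge l_0$, where $l_0$ is large and $\sum_{l\ge l_0}\delta_l\le1/2$.

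Let $\psi$ be smooth, compactly supported in $(0,1)$ and antisymmetric about $1/2$, with $\int\psi^2=1$. For $s\in\mathbb Z$, let $\psi_{l,s}$ be the vector $(\psi((i-s)/N_l))_{i\in\mathbb Z}$, normalized to have norm one. Its coordinates sum to zero.

For $s$ in one residue class modulo $N_l$, these vectors are orthonormal. The Toeplitz matrix
$$\Psi_l=N_l^{-1}\sum_s\psi_{l,s}\psi_{l,s}^\top$$
is therefore an average of orthogonal projections. Let $\epsilon^{(0)}$ be a centered stationary Gaussian sequence with covariance $I-\sum_l\delta_l\Psi_l$.

Independently, take i.i.d. standard normal variables $Z_{l,s}$ and $Z^*_{l,s}$. Define the volatilities
$$\sigma_{l,s}=\sqrt2\;\mathbb I\{Z^*_{l,s+1}+\dots+Z^*_{l,s+t_l}>0\}.$$
Choose $t_l$ so large that $\sigma_{l,s}$ is constant on $|s|\le N_l^2$ with probability at least $1-1/l$. Set
$$\epsilon=\epsilon^{(0)}+\sum_l\sqrt{\delta_l/N_l}\sum_s\sigma_{l,s}Z_{l,s}\psi_{l,s}.$$

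Since $\epsilon^{(0)}$ has a spectral density, it can be taken to be a moving average of i.i.d. variables. Then $\epsilon$ is a stationary function of an i.i.d. sequence, so it is ergodic. Given the volatilities, it is centered Gaussian with covariance
$$\Sigma=I+\sum_l\frac{\delta_l}{N_l}\sum_s(\sigma_{l,s}^2-1)\psi_{l,s}\psi_{l,s}^\top,\qquad\tfrac12I\le\Sigma\le\tfrac32I .$$
All moments are thus finite. Since $\mathbb E\Sigma=I$, the errors are uncorrelated with unit variance.

**Control of $\Delta_t$.** For any vector $y$ and any values of the volatilities,
$$\|(\Sigma-I)y\|\le\sum_l\delta_l\max_j\Big(\sum_{s\equiv j\ (\mathrm{mod}\ N_l)}(y^\top\psi_{l,s})^2\Big)^{1/2}.\tag{17}$$
Let $y$ be supported on nonpositive indices. Given the volatilities, $y^\top\epsilon$ has variance at least $\|y\|^2/2$, and its covariance with $S_t$ is $y^\top(\Sigma-I)\mathbf 1_t$. Gaussian conditional expectations are linear, so
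$$\Delta_t\le\sqrt2\,\sup\|(\Sigma-I)\mathbf 1_t\|\le cst\sum_l\delta_l\min\big(N_l^{1/2},\,tN_l^{-1/2}\big).$$
Here the supremum is over the volatilities. We used (17), in which each inner sum has at most two nonzero terms when $y=\mathbf 1_t$.

In the first case this bound is $O(t^\gamma)$. In both cases it gives (2), because $\sum_tt^{-3/2}\min(N^{1/2},tN^{-1/2})\le cst$ uniformly in $N$.

Now let $y$ be a row of $L$ with $x_i\in\mathrm{supp}\,u$. Its support has length $O(m)$ and its increments are $O(m^{-2})$. Since each $\psi_{l,s}$ sums to zero, (17) gives
$$\|(\Sigma-I)y\|\le cst\;m^{-1/2}\sum_l\delta_l\min(1,N_l/m)=o(m^{-1/2}).\tag{18}$$

**Two explanations of the same data.** Fix a large $J$, to be chosen below. Given $n$, choose $l$ with $Jm\le N_l<2Jm$, and write $N=N_l$ and $\delta=\delta_l$. In both cases,
$$\delta\log n\to0,\qquad\delta\sqrt k\to\infty,\qquad\delta^2k/n\asymp\rho_n.\tag{19}$$
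Let $\epsilon^-$ be $\epsilon$ without its $l$th layer, and let
$$g=\sqrt{2\delta/N}\sum_sZ_{l,s}\psi_{l,s}.$$
These two sequences are independent.

Let $\mathcal A_0$ and $\mathcal A_1$ be the events that $\sigma_{l,s}$ equals $0$, respectively $\sqrt2$, for all $-N\le s\le n$. They are independent of $(\epsilon^-,g)$, and each has probability tending to $1/2$. On the sample, $\epsilon=\epsilon^-$ on $\mathcal A_0$, and $\epsilon=\epsilon^-+g$ on $\mathcal A_1$.

Up to a constant factor tending to one, $g$ is the restriction to the design of the function
$$x\mapsto\sqrt{2\delta/N}\;\mathcal G(nx/N),\qquad\mathcal G(y)=N^{-1/2}\sum_sZ_{l,s}\psi(y-s/N).$$
The Gaussian process $\mathcal G$ and its first three derivatives have bounded variances. Its Sobolev norm of order three on a unit interval therefore has uniformly Gaussian tails. A union bound over $O(k)$ intervals, together with $N^{-1/2}(n/N)^2=O(1)$, gives $\|g\|_{\mathcal C^2}=O_P(\sqrt{\delta\log n})$. Hence
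$$\mathbb P(\|g\|_{\mathcal C^2}\le\eta_n)\to1,\qquad\eta_n=(\delta\log n)^{1/4}.$$

The vector $Y=r+g+\epsilon^-$ is what one observes with trend $r$ on $\mathcal A_1$. It is also what one observes with trend $r+g$ on $\mathcal A_0$. Put
$$\Theta(\lambda)=g^\top U(LY-r),\qquad F(\lambda)=\|U^{1/2}(LY-r)\|^2-\Theta(\lambda).$$
Up to terms free of $\lambda$, $n$ times the ASE is $F+\Theta$ for the trend $r$, and $F-\Theta$ for the trend $r+g$.

**Control of $\Theta$.** Condition on the volatilities of the other layers. All the bounds below are uniform in them. By (6) and the Gaussian variance formula, $\mathrm{Var}\,\Theta^{(j)}\le cst\,\delta k$ for $j=0,1,2$. Also,
$$\mathbb E\Theta^{(j)}=2\delta\,tr(UL^{(j)}\Psi_l)=O(\delta k).$$
Let $\varrho(y)=\int\psi(x)\psi(x+y)dx$ and $z=m/N\in(1/(2J),1/J]$. We have $N\Psi_l(i,j)=\varrho((i-j)/N)+o(1)$ uniformly. Therefore
$$\mathbb E\Theta'=\frac{2\delta\,tr(U)}N\Big\{\frac{\partial}{\partial\lambda}\int K(t)\varrho(\lambda zt)dt+o(1)\Big\}.$$
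The derivative in braces equals $\lambda z^2\{-\mu\int\psi'^2+O(z)\}$. Fix $J$ so large that it has constant sign and is bounded away from zero. By (S) and (19), there is $c_1>0$ such that, with probability tending to one,
$$|\Theta'|\ge c_1\delta k\quad\text{on }[a,b].\tag{20}$$

**Control of $F$.** By (6) and (18), $\mathbb EF/k\to D$ uniformly. Moreover, $|\mathbb EF''|\le cst\,k$, and $\mathrm{Var}\,F^{(j)}\le cst\,k$ for $j=0,1,2$. By (S), a minimizer $\lambda_F$ of $F$ converges to $c$ in probability, and
$$|F'(\lambda)|\le cst\,k|\lambda-\lambda_F|+O_P(\sqrt k)$$
uniformly in $\lambda$. Since $\delta\sqrt k\to\infty$, there is $c_2>0$ such that, for each fixed $\theta>0$, with probability tending to one,
$$F(\lambda_F\pm\theta\delta)-F(\lambda_F)\le c_2\theta^2\delta^2k.\tag{21}$$

**Conclusion.** Take $\theta=c_1/(2c_2)$. Label the two points $\lambda_F\pm\theta\delta$ as $\lambda_1,\lambda_2$, so that $\Theta(\lambda_2)\ge\Theta(\lambda_1)$.

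Let a selector choose $\tilde\lambda$ from $Y$. Let $E_0$ and $E_1$ be $n$ times its excesses for the trends $r$ and $r+g$. Compare $\tilde\lambda$ with $\lambda_1$ in the first loss and with $\lambda_2$ in the second. By (20) and (21),
$$E_0+E_1\ge2F(\tilde\lambda)-F(\lambda_1)-F(\lambda_2)+\Theta(\lambda_2)-\Theta(\lambda_1)\ge\frac{c_1^2}{2c_2}\,\delta^2k .$$
This holds on an event of probability tending to one that does not depend on the selector. By (19), for some $c_0>0$,
$$\mathbb P(E_0\ge c_0n\rho_n)+\mathbb P(E_1\ge c_0n\rho_n,\ \|g\|_{\mathcal C^2}\le\eta_n)\ge1-o(1).$$

Taking $f=r$ shows that the supremum in the theorem is at least $\mathbb P(\mathcal A_1)$ times the first probability. Averaging over $f=r+g$, with $g$ drawn independently of the errors, shows that it is at least $\mathbb P(\mathcal A_0)$ times the second. It is therefore at least $1/4-o(1)$, uniformly in the selector. □

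## References

[BGL] Benhenni, K., Girard, D. A. and Louhichi, S. On the excess of average squared error for data-driven bandwidths in nonparametric trend estimation.

Benhenni, K., Girard, D. A. and Louhichi, S. (2021). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. *Bernoulli*.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* 119, 3300-3318.

Chu, C.-K. and Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* 19, 1906-1918.

Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84, 313-342.

Hall, P. and Heyde, C. C. (1980). Martingale Limit Theory and Its Application. Academic Press, New York.

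Hall, P. and Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* 74, 567-581.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83, 86-95.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* 11, 809-813.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. *Econometric Theory* 26, 1218-1245.

Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* 28, 713-724.

Opsomer, J., Wang, Y. and Yang, Y. (2001). Nonparametric regression with correlated errors. *Statist. Sci.* 16, 134-153.

Peligrad, M., Utev, S. and Wu, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.* 135, 541-550.

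Wu, W. B. and Shao, X. (2007). A limit theorem for quadratic forms and its applications. *Econometric Theory* 23, 930-951.
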